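# Generalized Nash equilibrium seeking over networks for double-integrator agents that hit walls and each other

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distributed controller of Bianchi and Grammatico for double-integrator agents in a strongly monotone generalized game, when some constraints are physical: the agents bounce off walls, collide, or pull on tethers. The unmodified controller reaches the variational equilibrium of every such game, under every dissipative frictionless impact law, if and only if agents that can push each other use the same prediction horizon. Any mismatch across an affine constraint allows persistent oscillations, even among agents with one common quadratic cost. We also show that communication changes the impact law. As the consensus gain grows, impacts at smooth boundary points become perfectly inelastic on every connected graph, even if the walls are perfectly elastic. This is a special case of an exact formula for the limiting restitution coefficient.

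## I. Introduction

In generalized Nash equilibrium (GNE) problems among mobile robots, some constraints are specifications that the controller must enforce. Others, such as the walls of a room, an end stop, or a cable between two vehicles, are enforced by contact forces. A velocity-actuated robot that meets a wall slides along it, and projected dynamics describe this well. A force-actuated robot rebounds. If it shares its state over a network, the rebound also corrupts what the other agents believe about it. We ask whether equilibrium seeking survives such impacts, and what the network does to them.

*Literature review:* Equilibrium seeking based on local estimates of the other agents' actions was developed by Gadjov and Pavel [3] and, with shared constraints, by Pavel [4]. Romano and Pavel [5] treated double integrators by exchanging predictions $x_i+h_iv_i$, where each agent chooses its own horizon $h_i>0$. Bianchi and Grammatico [1], [2] extended this design to generalized games. Their double integrators move in free space, so constraints hold only asymptotically, and [1] lists compact action sets and constrained dynamics as open directions. Later controllers keep the actions feasible through barrier penalties [6] or control barrier functions [7]. They aim to avoid contact, which is not always possible: no locally integrable input confines a double integrator that starts on the boundary with outward velocity.

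Impacts are classically modeled by measure differential inclusions [8], [9]. For the minimization of one objective, convergence through impacts was studied by Attouch, Cabot and Redont [11] and by Muehlebach and Jordan [12]. The latter work is the closest to ours, since it combines Newton's impact law with a gradient evaluated at a predicted position. It has a single horizon and no network. Effective restitution coefficients have been derived from damping in the wall [13] and inside the bouncing body [14]. We know of no earlier analysis of impacts in distributed equilibrium seeking.

*Contribution:* We run the controller of [1] inside an arbitrary closed convex set with nonempty interior.

- If agents in mechanical contact share their horizon, every motion converges to the variational GNE (Theorem 1). The gain condition is that of [1], the game need not have a potential, and the initial velocities are arbitrary. This covers all convex local action sets with interior, for any horizons. If all constraints are physical, convergence is exponential, with no rank or smoothness condition.
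- The condition on the horizons is necessary. With affine coupling, any violation allows periodic motions at arbitrarily high gain (Theorem 2).
- We compute the impact law of the high-gain limit (Theorem 3). It depends on the number of agents and not on the graph. For the controller of [1] it is perfectly inelastic.

*Basic notation:* The symbols $\mathrm{col}$, $\mathrm{diag}$ and $\otimes$ denote stacking, block-diagonal concatenation and the Kronecker product. The vector of ones is $\mathbf 1$, and $\|y\|_D^2=y^\top Dy$. Transposition does not conjugate complex vectors, and $\mathrm j$ is the imaginary unit.

*Convex sets and bounded variation:* For a closed convex set $S$, $\mathrm N_S(y)$ is the normal cone at $y$, and $\Pi_S(y,\xi)$ is the projection of $\xi$ onto the tangent cone. We use $(y-y')^\top\Pi_S(y,\xi)\le (y-y')^\top\xi$ for $y,y'\in S$ [1, Lem. 1]. A boundary point is *smooth* if its normal cone is a ray. For locally integrable $\xi$, the scalar equation $\dot\lambda=\Pi_{\mathbb R_{\ge0}}(\lambda,\xi)$ is uniquely solved by Skorokhod's formula

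$$\lambda(t)=\phi(t)+\max_{0\le\tau\le t}\max\{0,-\phi(\tau)\},\qquad \phi(t)=\lambda(0)+\int_0^t\xi . \tag{1}$$

Functions of locally bounded variation (BV) are taken right-continuous, with an assigned initial value at $0^-$. For such a function $w$, set $\tilde w(t)=\frac12(w(t^-)+w(t))$. Then $d(\frac12\|w\|_D^2)=\tilde w^\top D\,dw$ for symmetric $D$ [10]. The variation of a measure $\eta$ is $|\eta|$.

**Lemma 1.** Let $y:[0,\infty)\to S$ be a primitive of a BV function $w$, and let $\sigma\in\mathrm N_S(y(t))$. Then $\sigma^\top w(t)\le0$. If $t>0$, also $\sigma^\top w(t^-)\ge0$. □

*Proof.* These are the one-sided derivatives of $\sigma^\top y(\cdot)$ at a maximum. ∎

## II. Mathematical setup

Each agent $i\in\mathcal I=\{1,\dots,N\}$, $N\ge2$, has a position $x_i\in\mathbb R^{n_i}$ and a cost $J_i(x)$, where $x=\mathrm{col}(x_i)\in\mathbb R^n$. The feasible set is

$$\mathcal X=K\cap\{x: Ax\le b\},\qquad A=[A_1,\dots,A_N],\quad b=\sum_ib_i\in\mathbb R^m .$$

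The set $K$ collects the physical constraints, and the controller need not know it. The $m\ge0$ remaining constraints are enforced through multipliers.

**Standing Assumption 1.** $K$ is closed and convex, and some interior point of $K$ satisfies $Ax\le b$. Each $J_i$ is $C^1$ and convex in $x_i$. □

**Standing Assumption 2.** The pseudo-gradient $F(x)=\mathrm{col}(\nabla_{x_i}J_i(x))$ is $\mu$-strongly monotone and $\theta_0$-Lipschitz on $\mathbb R^n$. □

**Standing Assumption 3.** Communication takes place over a connected undirected graph with weights $w_{ij}$, Laplacian $L$ and algebraic connectivity $\lambda_2(L)$. □

The variational GNE (v-GNE) is the unique $x^*$ with $-F(x^*)\in\mathrm N_{\mathcal X}(x^*)$. Equivalently, for some $\lambda^*$,

$$\nu^*:=-F(x^*)-A^\top\lambda^*\in\mathrm N_K(x^*),\qquad Ax^*-b\in\mathrm N_{\mathbb R^m_{\ge0}}(\lambda^*). \tag{2}$$

We next specify which agents can push each other. A set is a Cartesian product over a partition of $\mathcal I$ exactly when it is closed under copying any one block of coordinates from one of its points to another. This property passes from two partitions to their common refinement. Hence there is a finest partition such that $K=\prod_gK_g$, and we call its classes $g$ the *contact groups*. A subscript $g$ selects the coordinates of a group. If there are only walls, that is, $K=\prod_i\Omega_i$, every group is a single agent.

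The agents obey

$$\dot x=v,\qquad dv=u\,dt-d\eta, \tag{3}$$

where $u$ is the control input and the vector measure $-\eta$ is the reaction of the constraints.

**Definition 1.** A *motion* is a solution of (3) on $[0,\infty)$, with $x(t)\in K$ and $v$ BV, such that:

(i) $(y-x)^\top d\eta\le0$ as a measure, for every $y\in K$;

(ii) $\|v_g(t)\|\le\|v_g(t^-)\|$ for every $t\ge0$ and every group $g$. □

Taking $y$ in a countable dense set shows that (i) is equivalent to $d\eta/d|\eta|\in\mathrm N_K(x)$, $|\eta|$-almost everywhere. Thus contact is frictionless, and (i) also holds group by group. Condition (ii) says that impacts create no kinetic energy.

At an *impact*, meaning a jump of $v_g$, we have $v_g(t^-)-v_g(t)=\rho\sigma$ with $\rho>0$ and $\sigma$ a unit normal to $K_g$. Lemma 1 and (ii) give

$$\rho=(1+e)\,\sigma^\top v_g(t^-) \tag{4}$$

for a unique $e\in[0,1]$, the *restitution coefficient* of that impact. The coefficient may change from one impact to the next. Sliding, corner impacts and accumulating impacts are all allowed. We do not assume that motions are unique.

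## III. Distributed equilibrium seeking with impacts

Agent $i$ stores a vector $\boldsymbol\zeta^i\in\mathbb R^n$. Its $i$-th block is the prediction $\zeta_i=x_i+h_iv_i$, and the other blocks $\boldsymbol\zeta^i_{-i}$ estimate the other agents' predictions. It also stores a multiplier $\lambda_i\in\mathbb R^m_{\ge0}$ and an auxiliary variable $z_i\in\mathbb R^m$.

**Algorithm 1** (the controller of [1, Alg. 2], with a gain ratio $\alpha>0$).

$$\begin{aligned}
u_i&=-\tfrac1{h_i}\Big(v_i+\nabla_{x_i}J_i(\boldsymbol\zeta^i)+A_i^\top\lambda_i+c\textstyle\sum_jw_{ij}(\boldsymbol\zeta^i_i-\boldsymbol\zeta^j_i)\Big)\\
\dot{\boldsymbol\zeta}^i_{-i}&=-\tfrac c\alpha\textstyle\sum_jw_{ij}(\boldsymbol\zeta^i_{-i}-\boldsymbol\zeta^j_{-i})\\
\dot z_i&=\textstyle\sum_jw_{ij}(\lambda_i-\lambda_j)\\
\dot\lambda_i&=\Pi_{\mathbb R^m_{\ge0}}\Big(\lambda_i,\;A_i\zeta_i-b_i-\textstyle\sum_jw_{ij}(z_i-z_j+\lambda_i-\lambda_j)\Big)
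\end{aligned}$$

The closed loop analyzed in [1] has $\alpha=1$. Smaller values make the estimates faster than the actions, in the spirit of the two-timescale scheme in [3]. The controller states are locally absolutely continuous.

Bold symbols denote stacks over the agents. Let $\mathcal R$ be the selection matrix with $\mathcal R\boldsymbol\zeta=\mathrm{col}(\boldsymbol\zeta_i^i)=:\zeta$, and set

$$\begin{gathered}
\boldsymbol F(\boldsymbol\zeta)=\mathrm{col}(\nabla_{x_i}J_i(\boldsymbol\zeta^i)),\quad \boldsymbol\Lambda=\mathrm{diag}(A_i),\quad H=\mathrm{diag}(h_iI_{n_i}),\\
\boldsymbol L_{\rm x}=L\otimes I_n,\quad \boldsymbol L_\lambda=L\otimes I_m,\quad E=\mathbf 1_N\otimes I_n,\\
D=\mathcal R^\top\mathcal R+\alpha(I-\mathcal R^\top\mathcal R),\quad M=1+\alpha(N-1).
\end{gathered}$$

Then $\mathcal RE=I$, $\boldsymbol L_{\rm x}E=0$ and $E^\top DE=MI$. The closed loop is

$$\begin{aligned}
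H\dot x&=\zeta-x, &&\text{(5a)}\\
D\,d\boldsymbol\zeta&=-\big(\mathcal R^\top(\boldsymbol F(\boldsymbol\zeta)+\boldsymbol\Lambda^\top\boldsymbol\lambda)+c\boldsymbol L_{\rm x}\boldsymbol\zeta\big)dt-\mathcal R^\top H\,d\eta, &&\text{(5b)}\\
\dot{\boldsymbol z}&=\boldsymbol L_\lambda\boldsymbol\lambda, &&\text{(5c)}\\
\dot{\boldsymbol\lambda}&=\Pi_{\mathbb R^{Nm}_{\ge0}}\big(\boldsymbol\lambda,\boldsymbol\Lambda\zeta-\boldsymbol b-\boldsymbol L_\lambda\boldsymbol\lambda-\boldsymbol L_\lambda\boldsymbol z\big). &&\text{(5d)}
\end{aligned}$$

Initial conditions satisfy $x(0)\in K$ and $\boldsymbol\lambda(0)\ge0$, and are otherwise arbitrary.

**Remark 1.** In free space, (5b)–(5d) do not involve $x$ or $H$, and the proof in [1] rests on this cascade. Contact destroys it, because $x$ triggers the reaction and the reaction makes $\zeta$ jump. The prediction $\zeta$ need not even lie in $K$. □

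**Lemma 2.** For all horizons and all $\alpha>0$, the following hold.

(i) Every motion satisfies $\tilde v_g^\top d\eta_g\ge0$ for every $g$.

(ii) Given an initial condition and $T>0$, the state on $[0,T]$ and $|\eta|([0,T])$ are bounded uniformly over all $c>0$ and all motions. A motion that is bounded on $[0,\infty)$ has $\sup_t|\eta|([t,t+1])<\infty$.

(iii) For every $c>0$ and every initial condition, there is a motion whose impacts all have restitution coefficient $1$. □

*Proof.* See Appendix A. ∎

We use one known estimate. The map $\boldsymbol F$ is $\theta$-Lipschitz for some $\theta\le\theta_0$ [1, Lem. 3].

**Lemma 3** ([4, Lem. 3], as stated in [1, Lem. 4]). If

$$c>\underline c:=\frac{(\theta_0+\theta)^2+4\mu\theta}{4\mu\lambda_2(L)},$$

then there is $\kappa>0$ such that, for all $\boldsymbol y\in\mathbb R^{Nn}$ and $y\in\mathbb R^n$,

$$(\boldsymbol y-Ey)^\top\big(\mathcal R^\top(\boldsymbol F(\boldsymbol y)-F(y))+c\boldsymbol L_{\rm x}\boldsymbol y\big)\ge\kappa\|\boldsymbol y-Ey\|^2 .\qquad\square$$

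**Assumption 1.** Agents in the same contact group $g$ have the same horizon $h_g$. □

This assumption holds automatically when there are only walls.

**Theorem 1.** Let Assumption 1 hold and let $c>\underline c$. Along every motion, $(x,v,\boldsymbol\zeta,\boldsymbol z,\boldsymbol\lambda)$ converges to a point $(x^*,0,Ex^*,\bar{\boldsymbol z},\mathbf 1\otimes\lambda^*)$, where $(x^*,\lambda^*)$ satisfies (2). If $m=0$, the convergence is $O(\exp(-\gamma t/2))$, where

$$\gamma=\min\Big\{\frac{2\kappa}{\max\{1,\alpha\}},\ \frac1{\max_ih_i}\Big\}.\qquad\square$$

*Proof.* See Appendix B. ∎

The rate $\gamma$ depends neither on $K$ nor on the impact law. The next result shows that Assumption 1 cannot be weakened.

**Theorem 2.** Fix $K$, the graph, $\alpha$, and horizons that violate Assumption 1. Let $m=0$.

(i) There is a game with $\mu=\theta_0=1$ that has, for every $c>0$, a constant motion at a point other than its v-GNE.

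(ii) Suppose that $K$ is the intersection of a polyhedron with a product $\prod_i\Omega_i$ of closed convex sets. Then there are $\mu,\theta_0,c_0>0$ with the following property. For every $c\ge c_0$, some quadratic cost $J_1=\dots=J_N$ satisfies Standing Assumption 2 with these constants and admits a motion in which $x$ is periodic and nonconstant. □

*Proof.* See Appendix C. ∎

**Remark 2.** In (ii), $\mu$ and $\theta_0$ do not depend on $c$, so the oscillation occurs with $c>\underline c$. The agents remain in contact and there are no impacts, so no choice of impact law removes it.

One might try to repair the controller by rescaling the forces. Giving agent $i$ mass $h_i$ and force $h_iu_i$ replaces $H\,d\eta$ by $d\eta$ in (5b), which removes the spurious rest points in (i). Statement (ii) remains true for this modified system, by the same proof. □

## IV. The impact law at high gain

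Every estimate of a prediction determines an estimate of a velocity, namely $\boldsymbol v^j=H^{-1}(\boldsymbol\zeta^j-x)$. We have $\mathcal R\boldsymbol v=v$. Let $\hat v=E^\top D\boldsymbol v/M$ be the weighted mean of these estimates. Equation (5b) gives

$$D\,d\boldsymbol v=(f-c\boldsymbol L_{\rm x}\boldsymbol v)\,dt-\mathcal R^\top d\eta,\qquad M\,d\hat v=E^\top f\,dt-d\eta, \tag{6}$$

where $f=-\mathcal R^\top H^{-1}(\boldsymbol F(\boldsymbol\zeta)+\boldsymbol\Lambda^\top\boldsymbol\lambda)-DEH^{-1}v$.

Mechanically, each agent carries $N-1$ virtual masses $\alpha$, joined by dampers along the communication graph. The virtual masses do not feel the wall, so after a rebound they drag the agent back toward it. The following theorem gives the net effect of all the resulting impacts. It does not require Assumption 1.

**Theorem 3.** Fix the horizons, $\alpha$, an initial condition and $e\in[0,1]$. For gains $c_k\to\infty$, take motions whose restitution coefficients are all at most $e$. Along a subsequence, $(x^k,\boldsymbol z^k,\boldsymbol\lambda^k)$ converges locally uniformly and $v^k$ converges in $L^1_{\rm loc}$. Every such limit has a BV velocity $v=\dot x$ and satisfies, on $(0,\infty)$,

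$$M\,dv=-H^{-1}\big(F(x+Hv)+\boldsymbol\Lambda^\top\boldsymbol\lambda+Mv\big)dt-d\eta, \tag{7}$$

together with Definition 1(i), and (5c)–(5d) with $\zeta=x+Hv$.

Moreover, let $t_0>0$, and let $x_g(t_0)$ be a smooth boundary point of $K_g$ with unit normal $\nu$. Then

$$v_g(t_0)=v_g(t_0^-)-(1+e')\big(\nu^\top v_g(t_0^-)\big)\nu \tag{8}$$

for some $e'\in[0,e_\infty]$, where

$$e_\infty=\max\Big\{0,\ \frac{e-\alpha(N-1)}{1+\alpha(N-1)}\Big\}. \tag{9}$$

If all the restitution coefficients equal $e$, then (8) holds with $e'=e_\infty$. □

*Proof.* See Appendix D. ∎

**Remark 3.** For the controller of [1] we have $\alpha=1$, so $e_\infty=0$ for every $N\ge2$ and every $e$. Then (8) reads

$$v_g(t_0)=\Pi_{K_g}\big(x_g(t_0),v_g(t_0^-)\big),$$

which is Moreau's perfectly inelastic law [9]. Away from the boundary, (7) is the full-information closed loop with the game and multiplier forces divided by $M$. A full-information controller, however, leaves the restitution coefficient unchanged. Fast consensus therefore recovers the full-information equation of motion, but not its impact law. □

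## V. Example: tethered sensor network

Consider the five planar robots of [1, Sec. V], with costs

$$J_i(x)=\|x_i\|^2+r_i^\top x_i+\sum_j\|x_i-x_j\|^2 .$$

Each robot must stay in a horizontal strip, and neighbors must be within Chebyshev distance $0.2$. Take $\alpha=1$, so that $M=5$.

*Walls only:* Let the strip be physical and let the distance bounds be handled by multipliers. By Theorem 1, the robots converge for $c>\underline c$, for any horizons and initial velocities. Every boundary point of a strip is smooth, so by Theorem 3 the high-gain limit has no rebounds. If $\alpha$ is varied, elastic walls produce a rebound in the limit only for $\alpha<1/4$.

*Walls and tethers:* Now let the distance bounds be physical too, along a path graph. The robots form one contact group. With a common horizon and $c>\underline c$, they converge exponentially.

To see what unequal horizons do, let $x^0$ place the robots along the middle of the strip with all four tethers taut. Choose the $r_i$ so that $F(x^0)=-H\nu$, where $\nu$ is a strictly positive combination of the four tether normals. Then $x^0$ is a rest point. A small common horizontal displacement $y$ keeps the tensions positive. Summing the horizontal components of (7) eliminates the reaction and gives

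$$25\,\ddot y+(60+5S-2SS')\,\dot y+2S\,y=0,\qquad S=\sum_ih_i^{-1},\quad S'=\sum_ih_i .$$

Equal horizons give $SS'=25$, hence positive damping. The horizons $(1,1,1,6,6)$ give damping $-70/3$, so this rest point of (7) is unstable.

## VI. Conclusion and outlook

Prediction-based GNE seeking tolerates walls without any modification. It tolerates contact between agents, in all strongly monotone games, exactly when those agents share their horizon. At high gain, the consensus protocol absorbs rebounds according to (9). We have not determined the limiting impact law at corners, nor whether Theorem 2(ii) extends to all curved coupling constraints. Friction and directed communication also remain open.

## Appendix

### A. Proof of Lemma 2

(i) At a jump of $v_g$,

$$\tilde v_g(t)^\top\eta_g(\{t\})=\tfrac12\big(\|v_g(t^-)\|^2-\|v_g(t)\|^2\big)\ge0 .$$

At any other time $t>0$, Lemma 1 shows that $v_g(t)$ is orthogonal to $\mathrm N_{K_g}(x_g(t))$. Hence the nonatomic part of $\eta_g$ contributes zero.

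(ii) Let $U=\frac12(\|x\|^2+\|\boldsymbol v\|_D^2+\|\boldsymbol z\|^2+\|\boldsymbol\lambda\|^2)$. By (6) and (i), $d(\frac12\|\boldsymbol v\|_D^2)\le\boldsymbol v^\top f\,dt$. The quantities $f,\dot x,\dot{\boldsymbol z},\dot{\boldsymbol\lambda}$ grow at most linearly in the state, with constants independent of $c$. Thus $dU\le C(1+U)\,dt$, and Gronwall's inequality bounds the state.

Let $K$ contain the ball with center $x^\circ$ and radius $\varrho$. Every unit normal $\sigma$ at $x$ satisfies $\varrho\le(x-x^\circ)^\top\sigma$. For a compact interval $I$, (6) therefore gives

$$\varrho\,|\eta|(I)\le\int_I(x-x^\circ)^\top\big(E^\top f\,dt-M\,d\hat v\big). \tag{10}$$

After integrating the last term by parts, the right side is bounded in terms of the length of $I$ and a bound on the state. This proves both claims about $|\eta|$.

(iii) We use penalization, following [8]. Replace $d\eta$ by $p_\varepsilon dt$, where $p_\varepsilon=(x-\mathrm{proj}_Kx)/\varepsilon$, and let $x$ leave $K$. The result is a projected dynamical system with a globally Lipschitz field, so it has a global solution [15].

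The Gronwall estimate above holds for $U+\mathrm{dist}(x,K)^2/(2\varepsilon)$. Also $\varrho\|p_\varepsilon\|\le(x-x^\circ)^\top p_\varepsilon$, so (10) holds. On bounded intervals, uniformly in $\varepsilon$, the state is therefore bounded, $\mathrm{dist}(x,K)=O(\sqrt\varepsilon)$, and $p_\varepsilon$ is bounded in $L^1$.

By the Arzelà–Ascoli and Helly theorems, along some sequence $\varepsilon\to0$ the positions and controller states converge locally uniformly and the velocities converge almost everywhere. We may also assume that $p_\varepsilon dt$ converges weakly-$*$ to a measure $\eta$. The equations pass to the limit, with (1) used for (5d). So does the inequality $(y-x)^\top p_\varepsilon\le0$ for $y\in K$.

Finally, the penalized solutions satisfy

$$\tfrac12\|v_g(t)\|^2+\tfrac1{2\varepsilon}\mathrm{dist}(x_g(t),K_g)^2=\tfrac12\|v_g(0^-)\|^2+\int_0^tv_g^\top u_g .$$

The distance term is at most $\mathrm{dist}(x,K)\|p_\varepsilon\|$, which tends to zero in $L^1_{\rm loc}$. The limit satisfies the identity without this term for almost every $t$, hence for every $t$ by right-continuity. Thus $\|v_g\|$ never jumps, and $e=1$ in (4). ∎

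### B. Proof of Theorem 1

Let $\mathcal Z$ be the set of pairs $(\bar{\boldsymbol z},\bar{\boldsymbol\lambda})$, with $\bar{\boldsymbol\lambda}=\mathbf 1\otimes\lambda^*$, such that

$$\nu^*=-F(x^*)-A^\top\lambda^*\in\mathrm N_K(x^*),\qquad \boldsymbol\Lambda x^*-\boldsymbol b-\boldsymbol L_\lambda\bar{\boldsymbol z}\in\mathrm N_{\mathbb R^{Nm}_{\ge0}}(\bar{\boldsymbol\lambda}). \tag{11}$$

Summing the second inclusion over the agents gives (2). Conversely, given (2), connectedness lets us solve $\boldsymbol\Lambda x^*-\boldsymbol b-\boldsymbol L_\lambda\bar{\boldsymbol z}=\frac1N\mathbf 1\otimes(Ax^*-b)$ for $\bar{\boldsymbol z}$. Hence $\mathcal Z\ne\varnothing$.

*Step 1: a Lyapunov function.* Fix a point of $\mathcal Z$. Write $\Delta\boldsymbol\zeta=\boldsymbol\zeta-Ex^*$, $\Delta\boldsymbol z=\boldsymbol z-\bar{\boldsymbol z}$ and $\Delta\boldsymbol\lambda=\boldsymbol\lambda-\bar{\boldsymbol\lambda}$. We add a linear term to the quadratic function used in [1]:

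$$W=\tfrac12\big(\|\Delta\boldsymbol\zeta\|_D^2+\|\Delta\boldsymbol z\|^2+\|\Delta\boldsymbol\lambda\|^2\big)+\nu^{*\top}H(x^*-x).$$

By Assumption 1, the added term equals $\sum_gh_g\nu_g^{*\top}(x_g^*-x_g)$, and every summand is nonnegative. Lemma 3, the projection inequality and (11) give

$$\begin{aligned}
d\big(\tfrac12\|\Delta\boldsymbol\zeta\|_D^2\big)&\le\big[-\kappa\|\Delta\boldsymbol\zeta\|^2+(\nu^*-\boldsymbol\Lambda^\top\Delta\boldsymbol\lambda)^\top(\zeta-x^*)\big]dt-(\tilde\zeta-x^*)^\top H\,d\eta,\\
\tfrac12\tfrac d{dt}\big(\|\Delta\boldsymbol z\|^2+\|\Delta\boldsymbol\lambda\|^2\big)&\le\Delta\boldsymbol\lambda^\top\boldsymbol\Lambda(\zeta-x^*)-\boldsymbol\lambda^\top\boldsymbol L_\lambda\boldsymbol\lambda,\\
\tfrac d{dt}\,\nu^{*\top}H(x^*-x)&=-\nu^{*\top}(\zeta-x).
\end{aligned}$$

By Assumption 1, Definition 1(i) and Lemma 2(i),

$$(\tilde\zeta-x^*)^\top H\,d\eta=\sum_g\Big(h_g(x_g-x_g^*)^\top d\eta_g+h_g^2\,\tilde v_g^\top d\eta_g\Big)\ge0 .$$

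Adding the three relations yields

$$dW\le-\big[\kappa\|\Delta\boldsymbol\zeta\|^2+\boldsymbol\lambda^\top\boldsymbol L_\lambda\boldsymbol\lambda+\nu^{*\top}(x^*-x)\big]dt\le0 . \tag{12}$$

If $m=0$, this implies $dW\le-\gamma W\,dt$, so $\Delta\boldsymbol\zeta=O(\exp(-\gamma t/2))$. Since $1/h_i>\gamma/2$, (5a) gives the same rate for $x-x^*$ and $v$.

*Step 2: the primal variables.* For general $m$, (12) and (5a) show that the state, and hence $u$, is bounded. They also show that $\Delta\boldsymbol\zeta$, $\boldsymbol L_\lambda\boldsymbol\lambda$, $x-x^*$ and $v$ are square integrable. The functions $x$, $\boldsymbol\zeta^i_{-i}$ and $\boldsymbol\lambda$ are Lipschitz. By Barbalat's lemma, $x\to x^*$, $\boldsymbol\zeta^i_{-i}\to x^*_{-i}$ and $\boldsymbol L_\lambda\boldsymbol\lambda\to0$.

The velocity may jump, but Lemma 2(i) gives $d\|v\|^2\le C\,dt$. Thus, for $t>\delta>0$,

$$\|v(t)\|^2\le\frac1\delta\int_{t-\delta}^t\|v\|^2+C\delta .$$

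Letting $t\to\infty$ and then $\delta\to0$ gives $v\to0$. Hence $\boldsymbol\zeta\to Ex^*$.

*Step 3: the dual variables.* Choose $t_k\to\infty$ with $(\boldsymbol z,\boldsymbol\lambda)(t_k)\to(\boldsymbol z',\boldsymbol\lambda^0)$, and put $\boldsymbol s=\boldsymbol\Lambda x^*-\boldsymbol b-\boldsymbol L_\lambda\boldsymbol z'$. By Step 2, (5c) and (1), locally uniformly in $t\ge0$,

$$\boldsymbol z(t_k+t)\to\boldsymbol z',\qquad\boldsymbol\lambda(t_k+t)\to\max\{0,\boldsymbol\lambda^0+t\boldsymbol s\},$$

with the maximum taken componentwise. Boundedness forces $\boldsymbol s\le0$. For $t$ beyond some $T$, the last limit is therefore a constant $\boldsymbol\lambda'$ with $\boldsymbol s^\top\boldsymbol\lambda'=0$. By Step 2, $\boldsymbol\lambda'=\mathbf 1\otimes\lambda'$. So $(\boldsymbol z',\boldsymbol\lambda')$ satisfies the second inclusion in (11).

Let $\nu'=-F(x^*)-A^\top\lambda'$ and $I_k=(t_k+T,t_k+T+1]$. Integrating (3) gives $\eta(I_k)\to H^{-1}\nu'$. For $y\in K$, Definition 1(i) and Lemma 2(ii) give

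$$(y-x^*)^\top\eta(I_k)\le\int_{I_k}(x-x^*)^\top d\eta\to0 .$$

Thus $H^{-1}\nu'\in\mathrm N_K(x^*)$, and Assumption 1 yields $\nu'\in\mathrm N_K(x^*)$. Hence $(\boldsymbol z',\boldsymbol\lambda')\in\mathcal Z$. The function $W$ centered at this point is nonincreasing and tends to zero along $t_k+T$. It therefore tends to zero. ∎

### C. Proof of Theorem 2

A closed convex set with nonempty interior is the intersection of its supporting half-spaces at smooth boundary points [16, Th. 18.8]. Suppose that all their normals were eigenvectors of $H$. Each half-space would then involve only agents with one common horizon. So $K$ would be a product over the classes of equal horizon, and Assumption 1 would hold. Hence there is a smooth boundary point $x^0$ whose unit normal $\nu$ is not an eigenvector of $H$. Put $r=H\nu$.

(i) Take $J_i(x)=\frac12\|x-x^0\|^2-r^\top x$. Then $x=x^0$, $\boldsymbol\zeta=Ex^0$, $d\eta=\nu\,dt$ is a motion. Since $-F(x^0)=H\nu\notin\mathrm N_K(x^0)$, the point $x^0$ is not the v-GNE.

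(ii) No block $x_i^0$ lies on the boundary of $\Omega_i$, since otherwise $\nu$ would be supported on agent $i$ and would be an eigenvector. All nontrivial inequalities of the polyhedron that are active at $x^0$ have normal $\nu$. So near $x^0$, $K$ coincides with the half-space $\nu^\top(x-x^0)\le0$. We construct an oscillation on its boundary.

*Step 1: a family of costs.* Choose eigenvalues $h'<h''$ of $H$ such that the projections $\nu',\nu''$ of $\nu$ onto their eigenspaces are nonzero. Set

$$s=\frac{\mathrm j}{\sqrt{h'h''}},\qquad p=(I+sH)^{-1}\nu,\qquad q=\frac{h'+h''}{h''-h'}\Big(\frac{\nu'}{\|\nu'\|^2}-\frac{\nu''}{\|\nu''\|^2}\Big).$$

Since $(1+sh')(1+sh'')=s(h'+h'')$, we have $p^\top q=1$. Also $\nu^\top q=0$ and $\nu^\top Hq=-(h'+h'')$. Below we use only the properties $r^\top q\le0$ and $\nu^\top H^{-1}r>0$ of $r$. They also hold for $r=\nu$, which is the choice needed for Remark 2.

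Let $\beta=M/(2\max_ih_i)$, $\chi=Ms+\beta$, and

$$y^0=M\big(H^{-1}r-(\nu^\top H^{-1}r)\,q\big)-\beta r\in\mathbb R^n .$$

Then $r^\top y^0\ge Mr^\top H^{-1}r-\beta\|r\|^2>0$. From $p-\nu=-sHp$ and $p^\top q=1$ we get

$$p^\top y^0=-\chi\,p^\top r. \tag{13}$$

For $y$ in a compact neighborhood $Y$ of $y^0$ on which $r^\top y>0$, define

$$Q(y)=\beta I+\frac{\|y\|^2I-yy^\top}{r^\top y},\qquad \pi(y)=\chi\Big(\chi+\frac{\|y\|^2}{r^\top y}\Big)\ne0 .$$

The matrices $Q(y)$ are symmetric, with eigenvalues in $[\mu,\theta_0]$, where $\mu=\beta$ and $\theta_0=\max_Y\|Q\|$. Direct multiplication gives

$$(MsI+Q(y))(\chi r+y)=\pi(y)\,r. \tag{14}$$

*Step 2: finite gain.* Let $B(y)=sD+\mathcal R^\top\mathcal R(I_N\otimes Q(y))$. The matrix $E^\top BE=MsI+Q$ is invertible. Block inversion with respect to $\ker\boldsymbol L_{\rm x}=\mathrm{range}\,E$ and its orthogonal complement shows that $B+c\boldsymbol L_{\rm x}$ is invertible for large $c$. Its inverse tends to $E(E^\top BE)^{-1}E^\top$ uniformly on $Y$. By (14) and (13), uniformly on $Y$,

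$$\boldsymbol\xi_c(y):=(B+c\boldsymbol L_{\rm x})^{-1}\mathcal R^\top r\to\frac{E(\chi r+y)}{\pi(y)},\qquad \Phi_c(y):=\pi(y)\,p^\top\mathcal R\boldsymbol\xi_c(y)\to p^\top(y-y^0).$$

The numbers $p^\top\nu'$ and $p^\top\nu''$ have distinct arguments in $(-\pi/2,0)$. Hence $y\mapsto p^\top y$ maps $\mathbb R^n$ onto $\mathbb C$ and has a real-linear right inverse $P$. Fix a closed disc about $0\in\mathbb C$ on which $y^0+Pw\in Y$. The continuous map $w\mapsto w-\Phi_c(y^0+Pw)$ tends uniformly to zero, so for large $c$ it sends the disc into itself. Brouwer's theorem gives $y\in Y$ with

$$p^\top\mathcal R\boldsymbol\xi=0,\qquad\boldsymbol\xi:=\boldsymbol\xi_c(y). \tag{15}$$

Moreover $\mathcal R\boldsymbol\xi\ne0$ for large $c$, because $\chi r+y$ has a fixed nonzero imaginary part.

*Step 3: the motion.* Give every agent the cost $\frac12(x-x^0)^\top Q(y)(x-x^0)-r^\top x$. Set

$$\begin{aligned}
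\boldsymbol\zeta(t)&=Ex^0-\varepsilon\,\mathrm{Re}\big(\boldsymbol\xi\exp(st)\big),\\
x(t)&=x^0-\varepsilon\,\mathrm{Re}\big((I+sH)^{-1}\mathcal R\boldsymbol\xi\exp(st)\big),\\
d\eta&=\big(1+\varepsilon\,\mathrm{Re}\exp(st)\big)\,\nu\,dt .
\end{aligned}$$

Substitution verifies (5a)–(5b). By (15), $\nu^\top(x(t)-x^0)=0$. For small $\varepsilon>0$, the position stays on the flat part of $\partial K$, and the density of $\eta$ is a positive multiple of $\nu$. This is a motion, and $x$ is periodic and nonconstant. ∎

### D. Proof of Theorem 3

Fix $T>0$. By Lemma 2(ii), the states, $f^k$ and $|\eta^k|([0,T])$ are bounded uniformly in $k$.

*Step 1: the response of the network to an impulse.* Let $D_i\in\mathbb R^{N\times N}$ be diagonal, with entry $1$ at $i$ and $\alpha$ elsewhere. In (6), the $N$ copies of each coordinate of $v_i$ evolve with system matrix $-cD_i^{-1}L$, and the reaction acts on copy $i$.

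The symmetric matrix $D_i^{-1/2}LD_i^{-1/2}$ has eigenvalues $0=\omega_1<\omega_2\le\dots\le\omega_N$ and orthonormal eigenvectors $\phi_\ell$, with $\phi_1=D_i^{1/2}\mathbf 1/\sqrt M$. Thus

$$G_i(t):=\exp(-tD_i^{-1}L)-\tfrac1M\mathbf 1\mathbf 1^\top D_i=\sum_{\ell\ge2}\exp(-\omega_\ell t)\,D_i^{-1/2}\phi_\ell\phi_\ell^\top D_i^{1/2}$$

decays exponentially. The key fact is the sign of its diagonal entry:

$$\psi_i(t):=[G_i(t)]_{ii}=\sum_{\ell\ge2}\exp(-\omega_\ell t)\,[\phi_\ell]_i^2\in[0,1]. \tag{16}$$

Apply variation of constants to (6). The deviation of the copies from their mean is $G_i(c_kt)$ applied to the initial data, plus the convolution of $G_i(c_k\,\cdot)D_i^{-1}$ with the forcing. It follows that

$$\|\boldsymbol v^k-E\hat v^k\|_{L^1(0,T)}=O(1/c_k). \tag{17}$$

Also, for each fixed $\delta>0$ and uniformly in $t\in[\delta,T]$,

$$v_i^k(t^-)-\hat v_i^k(t^-)=-\int_{[t-\delta,t)}\psi_i\big(c_k(t-\tau)\big)\,d\eta^k_i(\tau)+o(1). \tag{18}$$

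The $o(1)$ collects the initial data, the bounded term $f^k$, and the reaction before time $t-\delta$.

*Step 2: the limit equation.* By (6), the functions $\hat v^k$ have uniformly bounded variation on $[0,T]$. The functions $x^k,\boldsymbol z^k,\boldsymbol\lambda^k$ are uniformly Lipschitz there. Every subsequence therefore has a further subsequence along which the latter converge locally uniformly, $\hat v^k\to v$ almost everywhere with $v$ BV, and $\eta^k\to\eta$ weakly-$*$.

By (17), $v^k\to v$ and $\boldsymbol\zeta^k\to E(x+Hv)$ in $L^1_{\rm loc}$. The second equation of (6) then gives (7). Definition 1(i) and (5c)–(5d) pass to the limit as in Appendix A.

*Step 3: localization.* Take $T=t_0+2$. From now on we consider only the coordinates of the group $g$ and omit its subscript. Let $a=\nu^\top v(t_0^-)$. By Lemma 1, $a\ge0\ge\nu^\top v(t_0)$, and by (7) any jump at $t_0$ is parallel to $\nu$. If there is no jump, then $a=0$ and (8) holds for every $e'$.

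We may thus assume $\eta(\{t_0\})\ne0$. It suffices to prove

$$\nu^\top v(t_0)\ge-e_\infty a, \tag{19}$$

with equality when all coefficients equal $e$. Note that $e_\infty=\max\{0,(1+e)/M-1\}$.

Fix $\varepsilon\in(0,1)$. The normal cone has a closed graph, so we can choose $0<\delta<\min\{\varepsilon,t_0/2\}$ such that:

- for $|t-t_0|\le2\delta$ and large $k$, all unit normals at $x(t)$ and at $x^k(t)$ are within $\varepsilon$ of $\nu$;
- $\|v(t)-v(t_0^-)\|\le\varepsilon$ on $[t_0-2\delta,t_0)$;
- $\hat v^k(t_0-\delta)\to v(t_0-\delta)$.

Below, $k$ is large, and $C$ denotes constants independent of $k,\varepsilon,\delta$. Put $I=(t_0-\delta,t_0+\delta]$ and $y_k=\nu^\top\hat v^k$. On $I$ we have $M\,dy_k=O(1)\,dt-\nu^\top d\eta^k$ and $\nu^\top d\eta^k\ge0$. Consequently:

(P) Over any subinterval of $I$, $y_k$ increases by at most $C\varepsilon$. Over a subinterval on which $\eta^k$ vanishes, it changes by at most $C\varepsilon$. In particular, $y_k(t^-)\le a+C\varepsilon$ on $I$.

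*Step 4: proof of (19).* Let $\sigma$ be a unit vector within $\varepsilon$ of $\nu$. For any numbers $\psi_i\in[0,1]$,

$$\sum_{i\in g}\psi_i\,\nu_i^\top\sigma_i\ge\sum_{i\in g}\psi_i\|\nu_i\|^2-\varepsilon\ge-\varepsilon .$$

Apply this in (18), using (16) and $\sigma=d\eta^k/d|\eta^k|$. We obtain

$$\nu^\top v^k(t^-)\le y_k(t^-)+C\varepsilon\qquad(t\in I). \tag{20}$$

Call $t\in I$ a *contact time* if $x^k(t)\in\partial K$. At such a time, write $\eta^k(\{t\})=\rho\sigma$, with $\rho\ge0$ and $\sigma$ a unit normal, chosen arbitrarily if $\rho=0$. Lemma 1, (20) and (4) give

$$0\le\sigma^\top v^k(t^-)\le y_k(t^-)+C\varepsilon,\qquad\rho\le(1+e)\,\sigma^\top v^k(t^-).$$

Therefore

$$y_k(t)\ge y_k(t^-)-\frac\rho M\ge\Big(1-\frac{1+e}M\Big)y_k(t^-)-C\varepsilon\ge-e_\infty a-C\varepsilon . \tag{21}$$

The last step uses $y_k(t^-)\ge-C\varepsilon$ if $1+e\le M$, and $y_k(t^-)\le a+C\varepsilon$ otherwise. The bound holds separately at each contact time, so errors do not accumulate with the number of impacts.

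Take $t_1\in(t_0,t_0+\delta]$ with $\hat v^k(t_1)\to v(t_1)$. Since $\eta(\{t_0\})\ne0$, weak-$*$ convergence implies that $(t_0-\delta,t_1]$ contains a contact time for large $k$. Apply (21) at the last one, and then (P). This gives $y_k(t_1)\ge-e_\infty a-C\varepsilon$. Letting $k\to\infty$, then $t_1\downarrow t_0$, then $\varepsilon\to0$ proves (19).

*Step 5: equality.* Suppose that all coefficients equal $e$. If $e_\infty a=0$, equality follows from $\nu^\top v(t_0)\le0$. Otherwise, take $\varepsilon$ small compared with $a$.

The point $x(t)$ is interior for $t\in[t_0-2\delta,t_0)$. Indeed, a unit normal $\sigma$ there would satisfy $\sigma^\top v(t)\ge a-C\varepsilon>0$, contradicting Lemma 1. Hence $x^k$ is interior on $[t_0-2\delta,t_0-\delta]$ for large $k$.

Let $\tau$ be the first contact time in $(t_0-\delta,t_1]$. The integral in (18) vanishes at $\tau$. By (P), both $y_k(\tau^-)$ and $\sigma^\top v^k(\tau^-)$ are then within $C\varepsilon$ of $a$, for every unit normal $\sigma$ at $x^k(\tau)$. Lemma 1 forces an impact at $\tau$, and (4) gives

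$$y_k(\tau)\le a-\frac{1+e}M\,a+C\varepsilon=-e_\infty a+C\varepsilon .$$

By (P), $y_k(t_1)\le-e_\infty a+C\varepsilon$. Taking the same limits as in Step 4 proves equality in (19). ∎
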